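# The Greedy Policy of Full Gradient DQN: Convergence Without a Decision

Claude

*Autonomous unpublished manuscript*

**Abstract.** Full Gradient DQN (FG-DQN) was designed so that its parameters converge. We ask whether its greedy policy converges too, and show that in two natural random models it does not, although the optimal policy is unique. With $d$ random features and many more states, the minimizer of the Bellman error has at least $(1-o(1))d-1$ exact ties between actions, whereas no nonzero parameter has more than $d-1$. With a proportional number of features and rapidly mixing dynamics, we find the asymptotic number of ties at every local minimizer. At such limits the policy changes in a positive fraction of all iterations. We also give a problem in which every critical point of a network of any depth ties all actions in all states.

**AMS subject classification:** Primary 93E35, Secondary 68T05, 90C40, 60D05

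## 1 Introduction

The DQN algorithm [12] ignores the dependence of its target on the parameter and need not converge. Building on the residual gradient method of Baird [2], Avrachenkov, Borkar, Dolhare and Patil [1] differentiated through the target, including its `max`. They removed the resulting bias by a conditional form of experience replay. Their scheme, FG-DQN, seeks a critical point of the true Bellman error. An average reward version appears in [13], and Wang and Ueda [17] explain why such schemes can be slow.

It is noted in [1] that the limit may be a point of non-differentiability. Lee and Yang [11] have since described the piecewise quadratic geometry of the Bellman error for linear features. They expressed its critical points through randomized greedy policies, and showed that a lookup table has only one critical point. To our knowledge, it has not been asked how often the limit lies on a tie between actions, or on how many. This matters because the user takes away the greedy policy, and convergence of the parameters determines that policy only where there is no tie.

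Since ties form a null set of parameters, one might expect them to be rare. We prove the opposite for linear features and Gaussian rewards.

- With few random features, almost every degree of freedom of the global minimizer is spent on a tie (Theorem 2). This holds for every discount factor and covers deterministic dynamics.
- With many features and rapid mixing, *every* critical point has ties in a positive fraction of the states (Theorem 3). For instance, take two actions, a walk on $k$-regular expanders, and $\alpha$ random features per state-action pair. At every local minimizer the fraction is asymptotic, for large $k$, to $\frac{\gamma}{\pi}\sqrt{\alpha(1-\alpha)/k}$.

Theorem 1 turns these ties into persistent switching of the policy. Section 5.2 shows that they can erase all information about the actions.

Policy chattering is known for on-policy schemes [9, 8], where it comes from a sampling law that jumps with the policy. Here the sampling law is fixed. Rapid policy change in deep Q-learning has been observed empirically in [14]. Outside reinforcement learning, the closest phenomena that we know are the non-differentiable minima of ReLU networks with hinge loss [10] and the isostatic minima found in the linear perceptron [6].

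## 2 Full Gradient DQN

### 2.1 The scheme

There are $s$ states, $a\ge2$ actions and $N=sa$ pairs. The reward is $r\in\mathbb R^N$ and the discount factor is $\gamma\in(0,1)$. The $N\times s$ matrix $P$ has entries $p(y|x,u)$. Missing mass in a row means termination, after which values and features are zero.

We take $Q=\Phi\theta$, where $\Phi$ is $N\times d$ of rank $d$, with rows $\phi(x,u)$ and range $\mathcal L$. Write $Q_y=Q(y,\cdot)$ and $MQ(y)=\max_vQ(y,v)$. For a law $\mu$ on the pairs with full support, put
$$BQ=Q-\gamma PMQ,\qquad \delta=r-BQ,\qquad \bar{\mathcal E}(\theta)=\tfrac12\langle\delta,\delta\rangle_\mu .$$
This is the true Bellman error. The map $B$ is positively homogeneous, and $\|BQ\|_\infty\ge(1-\gamma)\|Q\|_\infty$. The same bound holds for the linear map $B_\psi$ obtained by replacing $MQ(y)$ with $\psi_y\cdot Q_y$, where $\psi$ is a randomized policy. Unmarked norms are Euclidean or operator norms.

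We use the i.i.d. sampling option of [1]: $(X_n,U_n)\sim\mu$ and $Y_n\sim p(\cdot|X_n,U_n)$. Let $\psi_n$ be a deterministic greedy policy for $\theta_n$, chosen before this sample is drawn. The iteration is
$$\theta_{n+1}=\theta_n-\eta_n\Big(\bar D_n\big(\gamma\phi(Y_n,\psi_n(Y_n))-\phi(X_n,U_n)\big)+\xi_{n+1}\Big).\tag{1}$$
Here $\bar D_n$ is the temporal difference error at $\theta_n$, averaged over all transitions so far from the pair $(X_n,U_n)$. The extraneous noise $\xi_n$ is i.i.d., bounded and centered, and may be zero. The stepsizes are nonincreasing, with $\sum\eta_n^2<\infty$ and $\liminf n\eta_n>0$.

### 2.2 Critical points

Define the residual arriving at $y$, and the mean update, by
$$\lambda(y)=\gamma\sum_{x,u}\mu(x,u)\delta(x,u)p(y|x,u),\qquad G(\theta,\psi)=\Phi^T(\mu\delta-\lambda\psi),$$
where $(\lambda\psi)(y,v)=\lambda(y)\psi_y(v)$. Call $\theta$ *critical* if $G(\theta,\psi)=0$ for some randomized policy $\psi$ supported on its greedy actions. Such a $\psi$ is a *multiplier*. By the chain rule, this includes all Clarke and Fréchet critical points, and hence all local minimizers. We measure randomization by
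$$t(\psi)=\sum_y\big(|\operatorname{supp}\psi_y|-1\big).$$
With two actions, this is the number of states at which $\psi$ is randomized.

A *face* is a nonempty set of all parameters having prescribed sets of greedy actions. It is a relatively open polyhedral cone. On a face $F$, the function $\bar{\mathcal E}$ agrees with a strictly convex quadratic, and a critical point in $F$ minimizes this quadratic over $\operatorname{span}F$. Thus there are finitely many critical points.

## 3 The issue with the greedy policy

The one-sided derivative of the Bellman error at $Q$ along $Z\in\mathcal L$ is
$$-\langle\mu\delta,Z\rangle+\sum_y\lambda(y)\max_{v\in\operatorname{Argmax}Q_y}Z(y,v).\tag{2}$$
So where $\lambda(y)>0$, the `max` acts like an absolute value penalty on the gap between the best actions. It can hold that gap at exactly zero. The iteration must then realize a randomized multiplier by switching actions.

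**Theorem 1** *Almost surely:*

*(i) $\theta_n$ converges to a critical point $\theta_\infty$.*

*(ii) Every limit point of the action frequencies $\frac1n\sum_{k<n}\psi_k$ is a multiplier of $\theta_\infty$.*

*(iii) If $\theta_\infty$ has no deterministic multiplier, then $\liminf_n\frac1n\#\{k<n:\psi_{k+1}\ne\psi_k\}>0$.*

Part (i) is of a known type [1, 5]. We include it so that no stability assumption is needed.

**Proof:** By the strong law for the empirical transition probabilities, (1) reads
$$\theta_{n+1}=\theta_n+\eta_n\big(G_n+\zeta_{n+1}+O(\nu_n\|\theta_n\|)\big),\qquad G_n=G(\theta_n,\psi_n).$$
Here $\zeta_{n+1}$ is a martingale difference of size $O(1+\|\theta_n\|)$, and $\nu_n$ is bounded, determined by the past, and tends to zero a.s. For greedy $\psi$,
$$\langle\theta,G(\theta,\psi)\rangle=\langle r-BQ,BQ\rangle_\mu\le C-c\|\theta\|^2 .$$
Hence, for large $R$ and small $c'$, the variables $V_n=((\|\theta_n\|-R)^+)^2$ satisfy
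$$E[V_{n+1}\mid\text{past}]\le V_n+C\big(\eta_n^2+I\{\nu_n>c'\}\big)(1+V_n).$$
The almost supermartingale convergence theorem shows that the iterates are bounded. Therefore $\sum\eta_n\zeta_{n+1}$ converges.

Consider the inclusion $\dot\theta\in\{G(\theta,\psi):\psi\text{ greedy}\}$. Along a solution, tied Q-values have equal derivatives at almost every time. Thus $\frac{d}{dt}\bar{\mathcal E}=-\|\dot\theta\|^2$ a.e., and (P4) of the Appendix gives (i).

By Kronecker's lemma, $\frac1n\sum_{k<n}(x_{k+1}-x_k)/\eta_k\to0$ for every convergent sequence $x_n$. Also $\frac1n\sum_{k<n}\zeta_{k+1}\to0$. Taking $x_n=\theta_n$ gives $\frac1n\sum_{k<n}G_k\to0$. Now $G$ is continuous, it is affine in $\psi$, and $\psi_k$ is eventually greedy for $\theta_\infty$. This proves (ii).

If $\psi_{k+1}=\psi_k$, then $\bar{\mathcal E}$ agrees at both $\theta_k$ and $\theta_{k+1}$ with a quadratic whose gradient at $\theta_k$ is $-G_k$. Otherwise we use its local Lipschitz property. With a path dependent $C$,
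$$\frac{\bar{\mathcal E}(\theta_{k+1})-\bar{\mathcal E}(\theta_k)}{\eta_k}\le-\|G_k\|^2-\langle G_k,\zeta_{k+1}\rangle+o(1)+C\,I\{\psi_{k+1}\ne\psi_k\}.$$
The left side and the martingale term both average to zero. Without a deterministic multiplier, $\liminf\|G_k\|>0$. This proves (iii). $\Box$

## 4 The number of ties

Throughout this section we assume:

**(A1)** (Generic rewards) The law $\mu$ is uniform. The rewards $r(x,u)$ are independent standard normal variables, drawn once and independently of the features.

The optimal policy is then a.s. unique. We drop the factor $1/N$ from $\mu$, so that $\lambda=\gamma P^T\delta$. For $z\in\mathbb R^a$, let $\Delta(z)$ be its largest entry minus its second largest.

### 4.1 Few features

**(A2)** (Features and dynamics) The entries of $\Phi$ are independent standard normal variables, and $L^{-1}\|v\|\le\|Pv\|\le L\|v\|$ for all $v\in\mathbb R^s$.

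The condition on $P$ holds for every deterministic problem in which each state is entered from at least one and at most $L^2$ pairs.

Any $d$ ties impose $d$ linear equations on $\theta$ whose coefficients have a joint density. So, almost surely,
$$t(\psi)\le d-1\quad\text{whenever $\psi$ is greedy for some }\theta\ne0.\tag{3}$$
The minimizer nearly attains this bound.

**Theorem 2** *Assume (A1) and (A2). Fix $a,\gamma,L$ and let $\ell:=\log(s/d)\to\infty$. With probability tending to one, every multiplier $\psi$ of every global minimizer of $\bar{\mathcal E}$ satisfies*
$$t(\psi)\ \ge\ d-1-18\,d\,\frac{\log\ell}{\ell}.$$
*In particular, for fixed $d$, a nonzero global minimizer has $t(\psi)=d-1$.*

The idea is as follows. A small change of the rewards sharpens the kinks near the minimizer and pins it there. Each dimension of its face beyond the first then lets us make many disjoint copies of the original set of rewards. There is not enough probability for these copies unless the face has small dimension.

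**Proof:** We may assume $d\ge2$. The constants $c,C$ depend only on $a,\gamma,L$, and $\ell$ is large.

*Step 1: the features.* Let $\phi_y$ be the $a\times d$ block of $\Phi$ at $y$, and let $\Phi_J$ consist of the blocks in $J$. Let $\Pi_0$ project onto $\ker P^T$, which has dimension at least $s$. Put $m=C_0d\ell$, with $C_0$ large, and $\rho=m/s$. By (P2) and (P3), with probability tending to one,
$$\|\Phi\|\le C\sqrt s,\qquad\|\Pi_0\Phi\theta\|\ge c\sqrt s\|\theta\|,\qquad\|\Phi_J\|\le C\sqrt{\max(|J|,d)\,\ell}\tag{4}$$
for all $\theta$ and $J$, and
$$\tfrac s2\Pr(\phi_1\in A)-m\ \le\ \#\{y:\phi_y\in A\}\ \le\ 2s\Pr(\phi_1\in A)+m\tag{5}$$
for every Boolean combination $A$ of at most $4a^2$ half-spaces. Fix such a $\Phi$, satisfying (3) as well.

Put $b(\theta)=B\Phi\theta$. It is $C\sqrt s$-Lipschitz. Since $\Pi_0b(\theta)=\Pi_0\Phi\theta$, we also have $\|b(\theta)\|\ge c\sqrt s\|\theta\|$. The same bounds hold for each $B_\psi\Phi$. By homogeneity, the direction of a nonzero global minimizer $\hat\theta$ maximizes the *score*
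$$\langle r,b(\theta)\rangle/\|b(\theta)\|$$
over the unit sphere, and the maximum equals $\|b(\hat\theta)\|$.

Next, any two unit vectors in one face are within $C\rho$ of each other. To see this, take unit vectors at angle $\beta>0$. For a Gaussian block their Q-values are $z$ and $z\cos\beta+z'\sin\beta$, with $z,z'$ independent and standard. The best action of $z$ is overtaken by its runner-up if $z'$ favors the latter by more than $1$ and either $\Delta(z)\le\sin\beta$ or $\beta\ge\pi/2$. By (P1), overtaking has probability at least $c\beta$. Within a face it occurs at no state, so (5) gives $\beta\le C\rho$.

*Step 2: few faces lie near a given line.* We claim that, for every unit vector $\theta^*$, at most $\ell^{4d}$ faces come within $\rho\ell$ of $\{\theta^*,-\theta^*\}$.

It suffices to bound the number near $\theta^*$ by $(C\ell^3)^d$. For such a face $F$, let $\theta''\ne0$ be the point of its closure nearest to $\theta^*$. It is the projection of $\theta^*$ onto the intersection of a set $\mathcal I$ of at most $d$ hyperplanes of the form $H=\{Q(y,u)=Q(y,v)\}$. By (3), at most $2^{ad}$ faces have $\theta''$ in their closure.

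Put $g_H=|\langle\phi(y,u)-\phi(y,v),\theta^*\rangle|$ and $w=\rho\ell^2$. The last bound in (4) gives
$$\sum_{H\in\mathcal I}g_H\le C\sqrt d\,\sqrt{d\ell}\,\rho\ell\le dw .$$
By (5), $\#\{H:g_H\le x\}\le C(sx+m)$ for all $x\ge0$. Hence $\sum_He^{-g_H/w}\le Cd\ell^3$. The number of possible sets $\mathcal I$ is therefore at most
$$e^d\sum_{|\mathcal I|\le d}\ \prod_{H\in\mathcal I}e^{-g_H/w}\le e^d\sum_{i\le d}\frac{(Cd\ell^3)^i}{i!}\le(C\ell^3)^d,$$
which proves the claim.

*Step 3: pinning.* Fix a face $F$ of dimension $j\ge1$ and a unit vector $\theta_F\in F$. Let $J=\{y:\Delta(\phi_y\theta_F)\le C_1\rho\}$, so that $|J|\le Cm$. Let $\psi^F_y$ be uniform on the two best actions of $\phi_y\theta_F$, with ties broken by index. Define
$$\Lambda(\theta)=\sum_{y\in J}\big(M\Phi\theta(y)-\psi^F_y\cdot\phi_y\theta\big).$$
Each term is at least half the absolute difference between the values of those two actions.

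For a unit vector $\vartheta\perp\theta_F$, consider the event that $\Delta(\phi_y\theta_F)\le C_1\rho$ and that the two corresponding entries of $\phi_y\vartheta$ differ by at least $1$. For a Gaussian block it has probability at least $4\rho$, if $C_1$ is large. By (5) it occurs at $m$ or more states. Writing $D(\theta)$ for the distance from $\theta$ to the line $\mathbb R\theta_F$, we obtain, for unit $\theta$,
$$\Lambda(\theta)\ge\tfrac m2\big(D(\theta)-C_1\rho\big),\qquad\text{and}\qquad\Lambda(\theta)\le Cm\rho\sqrt\ell\ \text{ if }\theta\in F.\tag{6}$$
The second bound holds because $\Lambda(\theta_F)\le Cm\rho$ and, by (4), $\Lambda$ is $Cm\sqrt\ell$-Lipschitz.

For any $v\in\mathbb R^s$ and $v'\in\mathbb R^d$, there is a $z\in\mathbb R^N$ with
$$\gamma P^Tz=v,\qquad\Phi^Tz=v',\qquad\|z\|\le C(\|v\|+\|v'\|/\sqrt s).$$
Indeed, solve the first equation using (A2), and then correct within $\ker P^T$ using (4).

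Let $\omega\in\operatorname{span}F\cap\theta_F^\perp$ satisfy $\|\omega\|\le m/(4\ell)$. The choice $v=1_J/\ell$, $v'=\Phi^T(1_J\psi^F)/\ell+\omega$ yields a vector $z_{F,\omega}$ such that
$$\|z_{F,\omega}\|\le C\sqrt{d/\ell},\qquad\langle z_{F,\omega},b(\theta)\rangle=\langle\omega,\theta\rangle-\Lambda(\theta)/\ell .$$
By (6), the last expression is at most $-\frac m\ell(D(\theta)/4-C\rho)$ on the unit sphere. At unit vectors of $F$ it is at least $-C\frac m\ell\rho\sqrt\ell$.

Recall that $\|b(\theta)\|\asymp\sqrt s$ on the sphere. It follows that if the score for $r$ is maximized in $F$, then every maximizer for $r+z_{F,\omega}$ has $D\le C\rho\sqrt\ell$. In particular, it lies within $\rho\ell$ of $\pm\theta_F$.

*Step 4: disjoint copies.* The admissible $\omega$ form a ball of dimension $j-1$. Since $(4\ell^2\sqrt\rho)^{-1}\ge e^{\ell/3}$, a volume comparison gives a set $W_F$ of $\lceil e^{(j-1)\ell/3}\rceil$ such vectors, pairwise at least $m\ell\sqrt\rho$ apart.

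An arrangement of $n\ge d$ hyperplanes has at most $(Cn/d)^d$ cells of all dimensions. So there are at most $e^{Cd\ell}$ pairs $(F,\omega)$ with $\omega\in W_F$. Let $\Omega$ be the set of rewards for which

- the maximal score is at most $\sqrt{d\ell}$, and
- $\langle r,z_{F,\omega}\rangle\le C_2d$ for all these pairs.

Then $\Pr(\Omega)\to1$. The first condition follows from (P2), since $b/\|b\|$ is $C$-Lipschitz on the sphere. The second follows from a union bound, for large $C_2$.

Let $R_F$ be the set of $r\in\Omega$ having a global minimizer in $F$. We claim that the translates $R_F+z_{F,\omega}$, $\omega\in W_F$, are disjoint. Suppose that $r+z_{F,\omega}=r'+z_{F,\omega'}$, and let $\hat\theta,\hat\theta'\in F$ be the minimizers. Both have norm at most $C\sqrt\rho$. So $v=\hat\theta'-\hat\theta$ satisfies $D(v)\le C\rho^{3/2}$.

Let $b_F=B_\psi\Phi$, where $\psi$ is greedy on $F$. We have $P^T(r'-r)=0$ and $\Phi^T(r'-r)=\omega-\omega'$. Subtracting the two normal equations gives
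$$\langle b_Fv,b_F\vartheta\rangle=\langle\omega-\omega',\vartheta\rangle\qquad(\vartheta\in\operatorname{span}F).$$
Take first $\vartheta=\omega-\omega'$ and then $\vartheta=v$, recalling that $\omega-\omega'\perp\theta_F$. This gives
$$\|\omega-\omega'\|^2\le Cs^2\|v\|^2\le Cs\,\|\omega-\omega'\|\,D(v).$$
Thus $\|\omega-\omega'\|\le Cm\sqrt\rho$, which forces $\omega=\omega'$.

*Step 5: counting.* On $\Omega$, translation by $z_{F,\omega}$ multiplies the Gaussian density by at least $e^{-Cd}$. By Steps 2 and 3, a reward vector belongs to translates of $R_F$ for at most $\ell^{4d}$ faces $F$. Consequently
$$\sum_{F\ne\{0\}}e^{(\dim F-1)\ell/3}\Pr(R_F)\le e^{Cd}\ell^{4d}\le\ell^{5d}.$$
So, outside an event of probability $\ell^{-d}+o(1)$, every global minimizer lies in a face of dimension $j\le1+18d\log\ell/\ell$.

It remains to show that, a.s., every multiplier at a face $F$ of dimension $j\ge0$ has $t(\psi)\ge d-j$. Fix the supports of $\psi$. For each $\psi$, the equation $(B_\psi\Phi)^T\delta=0$ confines $\delta$ to a subspace of dimension $N-d$. The possible triples $(\theta,\psi,\delta)$ with $\theta\in F$ thus form a semialgebraic set of dimension at most $j+t(\psi)+N-d$. If $t(\psi)<d-j$, its image under $r=\delta+b(\theta)$ is a null set. $\Box$

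### 4.2 Many features

Theorem 2 describes the point that FG-DQN aims for. We now control every point that it can reach. Let $\Pi$ be the orthogonal projection onto $\mathcal L$, and let $\bar p$ be the average row of $P$.

**(A3)** (Rapid mixing) There is no termination, and $K:=\gamma(P-\mathbf 1\bar p^T)$ satisfies $\|K\|\le\epsilon$.

**(A4)** (Well spread features) The space $\mathcal L$ contains the constants. For every set $J$ of at most $\epsilon^{0.6}s$ states, the principal submatrix $\Pi_{JJ}$ on their state-action pairs satisfies $\|\Pi_{JJ}-\alpha I\|\le\epsilon^{1/4}$.

Section 5.1 gives examples. Let $e_a$ be the expected maximum of $a$ independent standard normal variables, and set
$$T=\gamma\,e_a\sqrt{\frac\alpha{2\pi}}\ \sum_y\big\|(I-\Pi)\,p(y|\cdot)\big\|.$$

**Theorem 3** *Fix $a$ and $\alpha\in(0,1)$, and then a sufficiently small $\epsilon>0$. Assume (A1), (A3) and (A4). With probability tending to one as $s\to\infty$:*

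*(i) Every multiplier of every critical point is randomized in at least $T-\epsilon^{1.03}s$ states.*

*(ii) Every local minimizer has at most $T+\epsilon^{1.03}s$ tied states, and every critical point has at most $2T+\epsilon^{1.03}s$.*

By Theorem 1, from any initial condition, the number of states whose greedy action never settles therefore lies between $T$ and $2T$, up to the stated error. It is $T$, up to that error, whenever the limit is a local minimizer.

**Proof:** Constants now depend only on $a$ and $\alpha$. Put $\sigma=\epsilon^{2/3}$ and $\tau=\epsilon^{1.04}$.

*Step 1: a fixed point equation.* Let $Q$ be critical with multiplier $\psi$. Put $q=Q-\gamma\langle\bar p,MQ\rangle\mathbf 1\in\mathcal L$. It has the same greedy actions as $Q$, and $\delta=r-q+KMq$. Testing $\Pi(\delta-\lambda\psi)=0$ against $\mathbf 1$ gives $(1-\gamma)\langle\mathbf 1,\delta\rangle=0$. Hence
$$\lambda=K^T\delta,\qquad q=\Pi(r+KMq-\lambda\psi).\tag{7}$$

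*Step 2: one approximation for all critical points.* The vectors $q^0=\Pi r$ and $\delta^0=r-q^0$ are independent. The entries of $\lambda^0=K^T\delta^0$ are centered normal, with standard deviations
$$\kappa_y=\gamma\|(I-\Pi)p(y|\cdot)\|\le\epsilon .$$
Let $\bar\lambda$ be $\lambda^0$ clipped to $[-\epsilon^{0.99},\epsilon^{0.99}]$. Let $\psi^0_y$ be the Euclidean projection of $q^0_y/\sigma$ onto the probability simplex. It is the greedy vertex when $\Delta(q^0_y)\ge\sigma$. Define
$$\beta_y=\alpha\bar\lambda(y),\qquad h=q^0+\Pi KMq^0-(\Pi-\alpha I)(\bar\lambda\psi^0).$$
Neither depends on the critical point. Subtracting $\alpha I$ removes the influence of a state on itself, as does the reaction term of spin glass theory [15].

For $|x|\le4\tau$, let $n_\pm(x)=\#\{y:\Delta(h_y)\le\pm\beta_y+x\}$. We show in Step 4 that, with probability tending to one,
$$\|r\|\le C\sqrt s,\qquad\|\lambda^0-\bar\lambda\|\le\epsilon^2\sqrt s,\qquad\#\{y:\Delta(q^0_y)\le\sigma\}\le C\sigma s,\tag{8}$$
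$$n_\pm(x)=T+O(\tau s)\qquad\text{for }x\in\{-\tau,\tau,3\tau\}.\tag{9}$$
Assume these for now. Since $M$ is $1$-Lipschitz, (7) gives successively
$$\|q\|\le C\sqrt s,\qquad\|q-q^0\|+\|\delta-\delta^0\|\le C\epsilon\sqrt s,\qquad\|\lambda-\bar\lambda\|\le C\epsilon^2\sqrt s .$$
Also $\|h-q^0\|\le C\epsilon\sqrt s$. With $w=\bar\lambda(\psi-\psi^0)$, substitution in (7) yields
$$q+\beta\psi-h=-(\Pi-\alpha I)w+O(\epsilon^2\sqrt s).\tag{10}$$

Let $J$ consist of the states where $\Delta(q^0_y)\le\sigma$, or $\|q_y-q^0_y\|\ge\sigma/4$, or $\|h_y-q^0_y\|\ge\sigma/4$. Then $|J|\le C\sigma s$. Outside $J$ there is no tie, $\psi_y=\psi^0_y$, and $\Delta(h_y)\ge\sigma/2$.

Thus $w$ is supported on $J$, and $\|w\|^2\le C\epsilon^{1.98}\sigma s$. By (A4), the restriction of (10) to $J$ has squared norm at most $\epsilon^{3.14}s$. Therefore all but $C\epsilon^{1.06}s$ states of $J$ satisfy
$$\big|\Delta(q_y+\beta_y\psi_y)-\Delta(h_y)\big|<\tau,\qquad|\alpha\lambda(y)-\beta_y|<\tau.\tag{11}$$

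*Step 3: locating the ties.* Suppose that $\Delta(h_y)\le\beta_y-\tau$. Then $\beta_y>0$ and $y\in J$. If $\psi_y$ were deterministic, we would have $\Delta(q_y+\beta_y\psi_y)\ge\beta_y$, and (11) would fail. So $\psi$ is randomized in at least $n_+(-\tau)-C\epsilon^{1.06}s$ states. This proves (i).

Conversely, a tied state belongs to $J$ and has $\Delta(q_y+\beta_y\psi_y)\le|\beta_y|$. If it satisfies (11), it is counted by $n_+(\tau)$ or $n_-(\tau)$. This proves the bound for critical points.

At a local minimizer, every tied state $y$ has $\lambda(y)\ge0$. Indeed, $\Pi_{JJ}$ is invertible, so some $Z\in\mathcal L$ agrees on $J$ with the indicator of one greedy pair $(y,u)$. The derivatives (2) along $Z$ and $-Z$ are nonnegative and add up to $\lambda(y)$. Now (11) gives $\beta_y>-\tau$, so that $\Delta(h_y)\le\beta_y+3\tau$. The state is thus counted by $n_+(3\tau)$, which completes (ii).

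*Step 4: proof of (8) and (9).* Fix $y$, and let $z=\Pi_{yy}^{-1/2}q^0_y$, a standard normal vector. Write $q^0=q'+Uz$, where $U$ is an isometry and $q',z,\delta^0$ are independent. Condition on $(q',\delta^0)$, which fixes $\beta_y$.

For fixed $\delta^0$, the map $q^0\mapsto h-q^0$ has Lipschitz constant at most $\epsilon+\epsilon^{0.99}/\sigma\le\epsilon^{1/4}$. Together with (A4), this gives
$$h_y=\sqrt\alpha\,(z+f_y(z)),\qquad\operatorname{Lip}f_y\le C\epsilon^{1/4},\qquad\|f_y(0)\|\le C\big(\|h_y-q^0_y\|+\epsilon^{1/4}\|z\|\big).$$
Since $E\|h-q^0\|^2\le C\epsilon^2s$, we have $\sum_yE\|f_y(0)\|\le C\epsilon^{1/4}s$. Apply (P1) with $u=(\pm\beta_y+x)^+/\sqrt\alpha\le C\epsilon^{0.99}$. For $|x|\le4\tau$,
$$E\,n_\pm(x)=\frac{e_a}{\sqrt\alpha}\sum_yE(\pm\beta_y+x)^++O(\epsilon^{1.24}s)=T+O(\tau s).$$
Here we used $E\lambda^0(y)^+=\kappa_y/\sqrt{2\pi}$ and the Gaussian tail bound $E|\lambda^0(y)-\bar\lambda(y)|^2\le\epsilon^5$.

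Both $h$ and $\beta$ are Lipschitz in $r$, with constants independent of $s$. Bound the indicators in $n_\pm(x)$ above and below by linear ramps of width $\tau$. The resulting sums are $O_\epsilon(\sqrt s)$-Lipschitz in $r$. By (P2), they are within $o(s)$ of their means with probability tending to one. This gives (9).

The last bound in (8) follows in the same way, with ramps of width $\sigma$. The other two follow from (P2) applied to the norms. $\Box$

### 4.3 Comparison with DQN

These ties are caused by differentiating the target. An equilibrium of off-policy DQN solves $\Phi^Tr=\Phi^TB\Phi\theta$. Under (A2) or (A4), the parameters with a tie lie in finitely many hyperplanes. Their image under the Lipschitz map on the right is a null subset of $\mathbb R^d$, while $\Phi^Tr$ has a density.

So, a.s., no equilibrium of DQN has a tie. DQN may fail to converge, but when it converges to an equilibrium its policy settles.

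## 5 Examples

### 5.1 Random walks on expanders

Let $\mathcal L$ be spanned by $\mathbf 1$ and $d-1$ Gaussian features, with $d/N\to\alpha$. Then (A4) holds with probability tending to one, for small $\epsilon$. Indeed, a unit vector $v$ supported on an admissible $J$ has $\langle v,\mathbf 1\rangle^2/N\le\epsilon^{0.6}$. By (P2) in $\mathbf 1^\perp$,
$$\Pr\big(\big|\|\Pi v\|^2-\alpha\big|>\epsilon^{1/4}/2\big)\le2e^{-c\sqrt\epsilon\,s}.$$
A union bound over all $J$ and $1/4$-nets of their unit spheres involves only $\exp(C\epsilon^{0.6}\log(1/\epsilon)s)$ vectors. The same concentration gives $\kappa_y=(1+o(1))\sqrt{1-\alpha}\,\|K_{\cdot y}\|$, uniformly in $y$.

Let each action be a step of simple random walk on its own $k$-regular graph, whose nontrivial adjacency eigenvalues have modulus at most $2\sqrt k$. Random regular graphs qualify with probability tending to one [7]. Then (A3) holds with $\epsilon=2\gamma\sqrt{a/k}$, and $\|K_{\cdot y}\|^2=\gamma^2a(1/k-1/s)$.

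Let $s\to\infty$ and then $k\to\infty$. For any $\gamma$, the fraction of tied states at every local minimizer is
$$(1+o(1))\ \gamma\,e_a\sqrt{\frac{a\,\alpha(1-\alpha)}{2\pi k}} .$$
Since $e_2=1/\sqrt\pi$, this is the formula in the Introduction.

### 5.2 Walking along a cliff

Ties can also occur with informative features and nonrandom rewards, and can then cover the whole state space.

**Proposition 4** *Suppose that a critical point $V\in\mathcal L$ does not depend on the action and has $\lambda\ge0$. Then it is the only critical point.*

**Proof:** Let $\delta,\lambda,\psi$ belong to $V$. For every $Z\in\mathcal L$, criticality gives
$$\langle\delta,BZ\rangle_\mu=\sum_y\lambda(y)\big(\psi_y\cdot Z_y-MZ(y)\big)\le0 .$$
Suppose that $V+Z$ is critical. Its residual is $\delta-BZ$, and its multiplier is greedy for $Z$. Testing against $Z$ gives $\langle\delta-BZ,BZ\rangle_\mu=0$. Hence $BZ=0$, and so $Z=0$. $\Box$

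Let every step pay $1$, and let $\mu$ be uniform. Each state has a safe action, which moves one step around a cycle through all the states, and a fatal action, which terminates. Let $\mathcal L$ be any space containing the constants. For $Q\in\mathcal L$, write $g(y)=Q(y,\text{safe})-Q(y,\text{fatal})$.

The best constant is $V=(2-\gamma)/(1+(1-\gamma)^2)$. Its residuals are $\kappa$ at safe pairs and $-(1-\gamma)\kappa$ at fatal pairs, where $\kappa=\gamma/(1+(1-\gamma)^2)$. Hence $\lambda\equiv\gamma\kappa/N>0$, and
$$\langle\mu\delta-\lambda\psi,Q\rangle=\frac\kappa N\sum_y\big(1-\gamma\psi_y(\text{safe})\big)g(y).$$
So $V$ is critical exactly when some vector in $[1-\gamma,1]^s$ is orthogonal to every $g$. By separation, Proposition 4 and Theorem 1, *FG-DQN converges to a constant function if and only if*
$$\sum_yg(y)^-\ \ge\ (1-\gamma)\sum_yg(y)^+\qquad\text{for all }Q\in\mathcal L.\tag{12}$$

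Suppose, for instance, that the features depend only on an observation of the state. Among the states sharing an observation, let one action be safe in $99\%$ of them and the other in the remaining $1\%$. Then (12) holds for $\gamma\ge0.99$, whatever the features.

This applies also to a neural network of any depth on these observations, provided its output layer is affine. A critical point of the network is critical for the linear space obtained by freezing its hidden layers. It therefore represents the constant $V$.

In contrast, at $\gamma=0.99$, the equilibrium of DQN with a table of observations gives the two actions the values $1/(1-0.99\gamma)\approx50$ and about $1.5$. Its policy is safe in $99\%$ of the states.

## 6 Conclusions and future directions

The term that makes FG-DQN a descent method also draws competing actions into exact ties. The parameters then converge while the policy keeps changing. We close with three questions that our proofs leave open.

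1. Theorem 2 concerns global minimizers. We do not know the number of ties at the critical points actually reached under (A2).

2. The factor two in Theorem 3 comes from ties with $\lambda(y)<0$, which cannot occur at local minimizers. A proof that (1) avoids these points would remove it. Such states also appear to offer two stable choices each, which suggests about $2^T$ local minimizers. We have not proved this.

3. Apart from Section 5.2, our results concern linear features. It would be interesting to count the ties when the hidden layers are trained.

## Appendix: Probabilistic tools

**(P1)** Let $z$ be standard normal in $\mathbb R^a$, and let $f:\mathbb R^a\to\mathbb R^a$ be $\kappa$-Lipschitz with $\kappa$ small. For $0\le u\le1$,
$$\Pr\big(\Delta(z+f(z))\le u\big)=e_au+O\big(u(u+\kappa+\|f(0)\|)\big).$$
In particular, $\Pr(\Delta(z)\le u)\asymp u$.

For $f=0$, shifting the largest coordinate gives $\Pr(\Delta(z)>u)=E\exp(-u\max_iz_i-u^2/2)$, and the claim follows.

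In general, $z\mapsto z+f(z)$ is a bi-Lipschitz bijection with Jacobian $1+O(\kappa)$. The preimage of $x$ is within $C\kappa\|x-f(0)\|$ of $x-f(0)$. So the density of $z+f(z)$ differs from that of $z$ by at most
$$C\kappa e^{-\|x-f(0)\|^2/4}+C\|f(0)\|\int_0^1e^{-\|x-vf(0)\|^2/4}\,dv .$$
Integrate this over the slabs $\{|x_i-x_j|\le u\}$, $i\ne j$, which cover $\{\Delta\le u\}$.

**(P2)** The following facts are standard [16].

- A $\kappa$-Lipschitz function of a standard normal vector deviates from its mean by more than $u$ with probability at most $2e^{-cu^2/\kappa^2}$.
- The singular values of an $n\times d$ standard normal matrix lie within $\sqrt d+u$ of $\sqrt n$, except with probability $2e^{-cu^2}$. A union bound over $J$ gives (4).
- If $x(\cdot)$ is $C$-Lipschitz on the unit sphere of $\mathbb R^d$, then $E\sup_\theta\langle r,x(\theta)\rangle\le C\sqrt d$, by the Sudakov–Fernique inequality.
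- The squared norm of the projection of a unit vector onto a uniform $d$-dimensional subspace of $\mathbb R^n$ is within $u$ of $d/n$, except with probability $2e^{-cnu^2}$.

**(P3)** Suppose that a class of sets has at most $\mathcal S$ traces on any $2s$ points. For $s$ i.i.d. samples, with probability at least $1-\nu$, every set $A$ in the class contains between $\frac s2\Pr(A)-m$ and $2s\Pr(A)+m$ of them, where $m=C\log(8\mathcal S/\nu)$. This follows from the relative deviation inequalities of Vapnik and Chervonenkis [4, Theorem 5.1]. For the class in (5), Sauer's lemma gives $\log\mathcal S\le Cd\ell$, and we take $\nu=e^{-d\ell}$.

**(P4)** Let $H$ be upper semicontinuous, with nonempty compact convex values and linear growth. Let $\theta_n$ be bounded and satisfy $\theta_{n+1}-\theta_n\in\eta_n(H(\theta_n)+\zeta_{n+1}+o(1))$, where $\eta_n\to0$, $\sum\eta_n=\infty$ and $\sum\eta_n\zeta_{n+1}$ converges. Suppose that a continuous function is nonincreasing along solutions of $\dot\theta\in H(\theta)$, and falls strictly below its initial value along those starting outside a given finite set. Then the limit set of $\theta_n$ lies in that set [3, Propositions 1.3 and 3.27, Theorem 3.6]. Being connected, it is a single point.
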